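# Gradient Flow for Weight-Decomposed Low-Rank Adaptation Can Collapse in Finite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-Decomposed Low-Rank Adaptation (DoRA) divides each column of an adapted matrix by its norm. DoRAN adds a trainable offset $\tau$ to this denominator to remove the singularity. We ask whether training reaches the singularity and what the offset achieves. Our setting is exact gradient flow on whitened least squares, with the low-rank factors trained directly from the usual initialization of scale $\varepsilon$.

**(i)** Take any pre-trained matrix with at least three rows whose columns are pairwise non-parallel and not all orthogonal, and any adapter rank. On some arbitrarily small rank-one task, DoRA reaches the singularity in finite time and at positive loss, with probability tending to one as $\varepsilon\to0$. A trained offset that starts below $c\sqrt{\log(1/\varepsilon)}$ is driven to zero, and the flow collapses as well.

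**(ii)** This order is sharp. For small $\varepsilon$, an offset above $C\sqrt{\log(1/\varepsilon)}$ gives zero loss with high probability on any task that LoRA of the same rank can represent. The constants depend on the task.

**(iii)** No such guarantee covers the further tasks that DoRA can represent. For rank-one adapters, one such task defeats every offset with probability tending to one. In every rank, a specially constructed instance does so with positive probability.

**(iv)** For a $d\times k$ matrix with columns in general position and rank $r\le\min(k-1,d-2)$, almost every rank-one task has at least $\binom kr$ spurious valleys, whatever the offset.

## 1 Introduction

Low-Rank Adaptation (LoRA) [1] fine-tunes a pre-trained matrix $W_0$ by adding a product $BA$ of two thin factors. DoRA [2] then normalizes each column of $W_0+BA$ and gives it a trainable magnitude. This enlarges the set of reachable weights at little cost, and it has made DoRA one of the most widely used variants of LoRA.

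Normalization also introduces a division by a quantity that can vanish. Diep, Dang, Truong, Dinh, Nguyen and Ho [3] identify this as a source of instability, and they ask for an adapter that is stable and expressive at once. Their method, DoRAN, adds a learnable offset $\tau$, which they call noise, to the denominator. It also generates the factors with auxiliary networks.

Their argument for stability is pointwise: the Jacobian of a normalized column is bounded by its magnitude divided by $\tau$. Both of these quantities are trained, so the bound does not control a trajectory. It is not even clear that the danger is real. In ordinary weight normalization, gradient flow conserves the norm in the denominator [4, 5]. This leaves the following question.

> **(Q)** *Does training drive DoRA into its singularity? If so, which offsets prevent this, and on which tasks?*

We answer it for gradient flow on whitened least squares, the standard test problem for the dynamics of LoRA [6, 7].

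> **Contributions.**
>
> - **Finite-time collapse.** For almost every $W_0$ with at least three rows and two columns, and for every rank, DoRA collapses on an open set of tasks arbitrarily close to $W_0$. This happens with high probability from a small initialization. A trained offset of moderate size collapses with it (Theorem 1).
> - **The offset that is needed.** On the rank-one task in that set, the transition from collapse to global convergence occurs at a trained offset of order $\sqrt{\log(1/\varepsilon)}$. A large enough offset of this order suffices on every task that LoRA can represent (Theorem 2).
> - **The cost of expressivity.** On some tasks that DoRA represents exactly, no offset guarantees convergence (Theorem 3). At every rank $r\le\min(k-1,d-2)$, the model itself has $\binom kr$ spurious valleys for typical rank-one tasks (Theorem 4). Generating the factors by a network opens no way out of them.

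The offset of [3] therefore has a provable benefit, but the guarantee does not extend to all the weights that DoRA adds to LoRA.

## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, and $\|M\|$, $\|M\|_F$ and $\sigma_i(M)$ for the operator norm, Frobenius norm and singular values. The $j$-th column of $M$ is $M_j$, and $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. Throughout, $\Lambda=\log(1/\varepsilon)$.

**LoRA, DoRA and DoRAN.** Let $W_0\in\mathbb R^{d\times k}$ have columns $w_j$. For $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times k}$, let $Z=BA$ have columns $z_j$. Put
$$v_j=w_j+z_j,\qquad \rho_j=|v_j|,\qquad u_j=v_j/\rho_j .$$
Given magnitudes $m\in\mathbb R^k$ and an offset $\tau\ge0$, the adapted matrix $W$ has columns
$$W_j=\gamma_jv_j,\qquad \gamma_j=\frac{m_j}{\rho_j+\tau}.$$
We call $\gamma_j$ the *gain*. DoRA is the case $\tau=0$, and LoRA replaces every gain by $1$. For every $\tau>0$, the reachable weights form the set
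$$\mathcal W_r=\{(W_0+Z)\Gamma:\ \operatorname{rank}Z\le r,\ \Gamma\text{ diagonal}\}.$$
We train $A$ and $B$ directly. With a trained offset, this is the variant of DoRAN called $\tau$-DoRA in [3].

**Training.** A *task* is a matrix $W^*$, with loss $\mathcal L=\frac12\|W-W^*\|_F^2$. The parameters $\theta=(m,B,A,\tau)$ start at
$$B=0,\qquad A=\varepsilon A_0,\qquad \tau=\tau_0,\qquad m_j=|w_j|+\tau_0,$$
where $A_0$ has independent standard Gaussian entries. Thus $W=W_0$ initially.

The parameters follow gradient flow, projected onto $\tau\ge0$. The learning rate is $1$ for $(m,B,A)$ and $\chi\ge0$ for $\tau$. The offset is *trained* if $\chi>0$ and *frozen* if $\chi=0$. DoRA corresponds to $\chi=\tau_0=0$.

## 3 Gradient Analysis

The gradient is locally Lipschitz wherever all $\rho_j+\tau$ are positive. Hence the flow has a unique maximal solution on an interval $[0,T^*)$, and this solution is locally Lipschitz in time [8]. Define
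$$R=W^*-W,\qquad \zeta_j=\langle R_j,u_j\rangle,\qquad \pi_j=\frac{\rho_j}{\rho_j+\tau},\qquad H_j=\gamma_j(R_j-\pi_j\zeta_ju_j).$$
The chain rule, as in [3, Section 3.2], gives for almost every time
$$\dot m_j=\pi_j\zeta_j,\qquad \dot B=HA^\top,\qquad \dot A=B^\top H,\qquad \dot\tau=-\chi\,\mathbf 1_{\{\tau>0\}}\sum_j\gamma_j\dot m_j. \tag{1}$$

**Lemma 1.** *The following hold, with constants depending only on $\chi$, $W_0$ and an upper bound on $\mathcal L(0)$.*

*(a) $-\dot{\mathcal L}\ge c|\dot\theta|^2$, and so $\int_s^t|\dot\theta|\le C\sqrt{(t-s)\mathcal L(s)}$.*

*(b) If $T^*<\infty$, then $\theta(t)$ converges as $t\to T^*$. In the limit, $\tau=0$ and $v_j=0$ for some $j$.*

*(c) $AA^\top-B^\top B$ is constant.*

*(d) For a trained offset, and for DoRA, $\tau^2+|m|^2\le C\big((1+\tau_0)^2+\sqrt t\big)$.*

*Proof.* Part (a) is the energy identity together with Cauchy–Schwarz. It gives convergence at a finite $T^*$. The limit cannot lie in the domain of the flow, which proves (b). Part (c) follows from (1).

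For (d), note that $|\gamma_j\rho_j|=|W_j|$ is bounded because the loss decreases. For DoRA this quantity is $|m_j|$. For $\chi>0$, equation (1) and the identity $\tau\gamma_j=m_j-\gamma_j\rho_j$ give
$$\tfrac{d}{dt}\big(\tau^2+\chi|m|^2\big)=2\chi\sum_j\gamma_j\rho_j\dot m_j\le C|\dot\theta|.$$
Now apply (a). $\square$

We say that the flow **collapses** if $T^*<\infty$.

## 4 Theoretical Analysis

**Problem setup.** Theorems 1 and 3(a) use one assumption, which holds for almost every $W_0$ with $d\ge3$ and $k\ge2$.

**(A)** We have $d\ge3$, every two columns of $W_0$ are linearly independent, and some two columns are not orthogonal.

### 4.1 Normalization causes collapse, even with a trained offset

**Theorem 1.** *Assume (A), and fix $r\ge1$, $\chi\ge0$ and $\eta>0$. There are a rank-one matrix $\Delta$ with $\|\Delta\|\le\eta$ and constants $c_*,\nu,\ell>0$ with the following property. Let $\|W^*-W_0-\Delta\|_F\le\nu$ and $0\le\tau_0\le c_*\sqrt\Lambda$. Then, with probability $1-O(1/\Lambda)$ as $\varepsilon\to0$, uniformly in $W^*$ and $\tau_0$:*

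*(i) For DoRA, and for a trained offset, the flow collapses.*

*(ii) For a frozen offset $\tau_0>0$ and $r=1$, the flow exists for all time, one column norm $\rho_j$ tends to zero, and $m_j\to\infty$.*

*In both cases $\mathcal L\ge\ell$ on $[0,T^*)$, and the largest eigenvalue of the Hessian of $\mathcal L$ tends to infinity as $t\to T^*$.*

The proof is in Appendix B.1. The task changes one column strongly and a second column weakly. Write $b$ for the leading column of $B$. Because of its gain, the first column can be fitted with almost any $b$ in a certain plane. The weak column therefore steers $b$ within that plane.

Normalization hides the part of $\Delta_1$ that is parallel to $w_1$. As a result, $b$ emerges on the far side of a barrier from the solution. The downhill route to the solution passes through the direction of $w_1$, and there the first column can be fitted only in the limit $v_1\to0$. Spare rank does not help in (i), because the flow ends before the spare directions grow.

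### 4.2 A large offset restores convergence

**Theorem 2.** *Let $W_0$ be arbitrary and let $\operatorname{rank}(W^*-W_0)\le r$. Fix $\chi\ge0$ and $\eta>0$. There are $C_*,\varepsilon_0>0$, depending on these data, such that the following holds for all $\varepsilon\le\varepsilon_0$ and $\tau_0\ge C_*\sqrt\Lambda$. With probability at least $1-\eta$, the flow exists for all time and $\theta(t)$ converges to a point of zero loss.*

The proof is in Appendix B.2. It needs no incoherence or identifiability condition.

Theorems 1 and 2 both apply to the rank-one task $W_0+\Delta$ with a trained offset. In every rank, the transition from collapse to convergence on this task therefore occurs at
$$\tau_0\asymp\sqrt{\log(1/\varepsilon)}.$$
The order comes from a race. The magnitudes absorb the radial part of the task in time of order $\tau^2$, while the factors need time of order $\log(1/\varepsilon)$ to grow.

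### 4.3 No offset covers the additional expressivity

Theorem 2 concerns only tasks that LoRA can already represent. It cannot be extended to $\mathcal W_r$.

**Theorem 3.** *Fix $\chi\ge0$.*

*(a) Assume (A) and let $r=1$. Arbitrarily close to $W_0$ there is a task $W^*\in\mathcal W_1$ for which the conclusions of Theorem 1 hold for every $\tau_0\ge0$. The probability is $1-O(1/\Lambda)$, uniformly in $\tau_0$.*

*(b) For every $r\ge1$ there are $W_0\in\mathbb R^{3r\times2r}$, $W^*\in\mathcal W_r$ and $\ell>0$ such that, for every $\tau_0\ge0$ and $\varepsilon>0$, with positive probability $\mathcal L\ge\ell$ on $[0,T^*)$.*

The proof is in Appendices B.1 and B.3.

Our last result does not refer to gradient flow. Let $\mathcal P_r$ be the set of pairs $(Z,\Gamma)$ with $\operatorname{rank}Z\le r$ and $\Gamma$ diagonal. The loss is a function on $\mathcal P_r$ through $W=(W_0+Z)\Gamma$. By a *spurious valley* we mean a nonempty open subset of $\mathcal P_r$ with two properties. No continuous path of non-increasing loss leaves it, and on it the loss is bounded away from its global minimum.

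**Theorem 4.** *Let $1\le r\le\min(k-1,d-2)$, and let every $r+1$ columns of $W_0$ be linearly independent. For almost every $(p,y)\in\mathbb R^d\times\mathbb R^k$, the task $W^*=W_0+py^\top$ has pairwise disjoint spurious valleys $\Omega_S$, one for each set $S$ of $r$ columns. The infimum of the loss on $\Omega_S$ is*
$$\mathcal L_S=\frac12\sum_{j\notin S}y_j^2\operatorname{dist}^2\big(p,\operatorname{span}\{w_i:i\in S\cup\{j\}\}\big)>0 .$$
*Along any sequence in $\Omega_S$ with loss tending to $\mathcal L_S$, we have $v_i\to0$ and $|\gamma_i|\to\infty$ for all $i\in S$.*

The proof is in Appendix B.4. We note three consequences.

- The valleys confine every method that produces $Z$ and $\Gamma$ continuously from its parameters. This includes any offset, any choice of norm, and the auxiliary networks of DoRAN.
- If $p$ and $y$ have independent uniform directions, then $\mathbb E[\mathcal L_S/\mathcal L(W_0)]=(1-\frac rk)(1-\frac{r+1}d)$. At small rank, these valleys are almost as bad as not fine-tuning.
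- The range of $r$ stops only where the rank constraint disappears. For $r\ge\min(k,d-1)$, the set $\mathcal W_r$ is all of $\mathbb R^{d\times k}$.

## 5 Conclusion

Gradient flow can reach the singularity of DoRA on a small rank-one regression task, at any adapter rank, and a trained offset can be pulled into the singularity too. An offset of order $\sqrt{\log(1/\varepsilon)}$ is necessary and sufficient to prevent this on that task. No offset gives a guarantee on all the tasks that DoRA can represent.

**Limitations and future work.** Theorems 1–3 concern exact gradient flow. They do not cover discrete steps, Adam, weight decay, the dynamics of auxiliary networks, or the implementation of DoRA that detaches the norm in the backward pass. The hard tasks are constructed, and we do not claim that they are typical. Theorem 4 concerns typical tasks but does not say that training enters its valleys. We also leave open whether a frozen positive offset eventually succeeds on the task of Theorem 1 when $r\ge2$.

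---

# Supplement

Appendix A discusses related work, and Appendix B contains the proofs.

## A Related Works

**DoRA and weight normalization.** The theorems of [3] concern estimation rates in a mixture-of-experts model, and we do not use them. The description of DoRA as LoRA times a diagonal matrix appears in [9, 10]. Weight normalization is due to Salimans and Kingma [4], and its gradient flow is analyzed in [5, 11]. We know of no earlier proof of finite-time collapse for DoRA, or of a convergence threshold for its offset.

**Dynamics of low-rank factorization.** Gradient flow for LoRA is studied in [6, 7]. Lemma 1(c) is the balancedness law of [12]. The alignment of a small initialization with the leading singular direction, used in Steps 1 and 2 below, is a familiar idea [13]. The first half of the proof of Theorem 2 rests on Wind's theorem for perturbed gradient flow [14].

**Valleys and diverging parameters.** Our notion of spurious valley follows [15]. Parameters are known to diverge in other low-rank models, including tensor approximation [16], factorization with fixed support [17] and matrix completion [18]. A vanishing column norm in DoRA is a phenomenon of this kind, with the gain as the diverging parameter. Normalization places this divergence at a finite point of parameter space, which allows the flow to reach it in finite time.

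## B Proofs

### B.1 Proof of Theorems 1 and 3(a)

**The tasks.** Relabel the columns so that $\langle w_1,w_2\rangle\ne0$. Choose a unit vector $q\perp w_1$ such that $\langle q,w_2\rangle\langle w_1,w_2\rangle>0$ and the plane $\Pi=\operatorname{span}(w_1,q)$ contains no $w_j$ with $j\ge2$. The first condition defines an open half of a sphere of dimension $d-2\ge1$. The second removes finitely many points.

Let $P$ be the orthogonal projection onto $w_2^\perp$, and put $[x,x']=\langle Px,Px'\rangle$. This is an inner product on $\Pi$, and $[q,w_1]<0$. Choose $K>0$ so large that $p=q+Kw_1$ satisfies
$$[q,p]<0,\qquad\text{and hence}\qquad [w_1,p]=\big([p,p]-[q,p]\big)/K>0. \tag{2}$$
For $x\notin\mathbb Rw_2$ define
$$D(x)=\operatorname{dist}\big(p,\operatorname{span}(w_2,x)\big)=\big([p,p]-[p,x]^2/[x,x]\big)^{1/2}.$$
By (2), $D(q)<|Pp|$. Fix $\vartheta$ with $D(q)<\vartheta<|Pp|$. For $h\in\{K,0\}$ put
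$$W^{(h)}=W_0+\beta(q+hw_1)e_1^\top+\beta\lambda\,p\,e_2^\top .$$
The matrix $W^{(K)}-W_0=\beta p(e_1+\lambda e_2)^\top$ has rank one. Also $W^{(0)}\in\mathcal W_1$ for small $\beta$, because $w_1+\beta q=(1-\beta K)w_1+\beta p$.

Let $\|W^*-W^{(h)}\|_F\le\nu$. We treat two cases together:

- $h=K$ and $\tau_0\le c_*\sqrt\Lambda$, which gives Theorem 1;
- $h=0$, $r=1$ and $\tau_0$ arbitrary, which gives Theorem 3(a).

**Constants.** We choose $\eta_1,\eta_2,\eta_3,\beta,\lambda,\nu,c_*,\varepsilon$ in this order, each sufficiently small in terms of the earlier ones. Put $\delta=\eta_3^2$. In particular $\beta,\lambda\le\delta$ and $\nu\le\beta\lambda$.

The constants $c,C$ and those in $O(\cdot)$ depend only on $W_0,q,K,\vartheta,r,\chi$. The constants $c',C'$ may also depend on $\eta_1,\eta_2,\eta_3,\beta,\lambda$. A term $o(1)$ tends to zero as $\nu,\varepsilon\to0$.

**Two estimates.** Since the loss decreases, $R=O(\beta)$ at all times. Suppose that $\|Z\|\le4\beta$. Then $\gamma_j=1+O(\beta)$ and $u_j=\bar u_j+O(\beta)$, where $\bar u_j=w_j/|w_j|$. We can write
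$$H_j=\gamma_j\big[(I-u_ju_j^\top)(W_j^*-w_j-z_j)+(1-\pi_j)\zeta_ju_j\big],$$
and therefore
$$H=\beta qe_1^\top-Z+O\Big(\beta\delta+|\zeta|+\sum_j|\langle\bar u_j,z_j\rangle|\Big). \tag{3}$$
Differentiating $\zeta_j=\langle W_j^*,u_j\rangle-m_j\pi_j$ and using (1) gives
$$\dot\zeta_j=-\pi_j^2\zeta_j-\chi\mathbf 1_{\{\tau>0\}}\gamma_j\pi_j\sum_i\gamma_i\pi_i\zeta_i+\langle W_j^*,\dot u_j\rangle-\gamma_j(1-\pi_j)\langle u_j,\dot z_j\rangle .$$
The second term acts on $\zeta$ by a negative semidefinite matrix. The third equals $\langle R_j,\dot u_j\rangle=O(\beta|\dot z_j|)$. Hence
$$\frac d{dt}|\zeta|\le-\frac{c|\zeta|}{(1+\tau)^2}+C\sum_j\big(\beta|\dot z_j|+|\langle\bar u_j,\dot z_j\rangle|\big). \tag{4}$$

**A linear fact.** Put
$$X=\begin{pmatrix}B\\A^\top\end{pmatrix},\qquad \widehat H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad \xi=\frac1{\sqrt2}\begin{pmatrix}q\\e_1\end{pmatrix},$$
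so that $\dot X=\widehat HX$. For a vector or matrix $Y$, let $\kappa(Y)=\|(I-\xi\xi^\top)Y\|_F/|\xi^\top Y|$.

When $H=\beta qe_1^\top$, the matrix $\widehat H$ has eigenvalue $\beta$ on $\xi$ and is negative semidefinite on $\xi^\perp$. Suppose now that $H=\beta(qe_1^\top+O(\delta))$ and $\dot Y=\widehat HY$. Then $\dot\kappa\le\beta(-\kappa+C\delta(1+\kappa)^2)$, and we obtain the following.

**(L)** If $\kappa(Y)=O(\delta)$ initially, this persists, and $|\xi^\top Y|$ grows at exponential rate $\beta(1+O(\delta))$. For any $Y$, the product $\sigma_1(Y)\sigma_2(Y)$ grows at rate at most $\beta(1+O(\delta))$.

The last claim holds because the second exterior power of $Y$ grows at a rate bounded by the sum of the two largest eigenvalues of $\widehat H$. The same statements hold with $\sqrt\delta$ in place of $\delta$.

**Step 1 - The factors align while the magnitudes relax.** Denote by bars the deterministic solution started from $A=0$. It has $\bar Z=0$ and $\bar H=O(\beta)$.

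If $h=K$, put $t_0=(1+\tau_0)^2/\beta$. Lemma 1(a) gives $\bar\tau\le C(1+\tau_0)$ on $[0,t_0]$. So (4) gives $|\bar\zeta|\le C\beta e^{-c/\beta}$ for $t\ge t_0$. If $h=0$, put $t_0=0$. In this case $|\bar\zeta|\le|\bar\zeta(0)|=O(\beta\lambda)$. In both cases, by (3),
$$\bar\zeta=O(\beta\delta),\qquad \bar H=\beta\big(qe_1^\top+O(\delta)\big)\qquad(t\ge t_0).$$

Work on the event $\|A_0\|\le\Lambda$. On the set where $\|Z\|\le4\beta$ and $|m|\le C(1+\tau)$, the quantities $\gamma,\pi,\zeta,H$ are Lipschitz in $(m,\tau,Z)$, uniformly in $\tau\ge0$. The projection onto $\tau\ge0$ does not increase distances between solutions. Gronwall's inequality therefore gives
$$\|X(t)\|\le e^{Ct}\varepsilon\Lambda,\qquad \|H-\bar H\|+|\zeta-\bar\zeta|\le Ce^{Ct}(\varepsilon\Lambda)^2$$
as long as $\|Z\|\le4\beta$. Take $T_0=c_0\Lambda$ with a small constant $c_0$. Then $\|X\|\le\varepsilon^{3/4}$ on $[0,T_0]$, and
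$$X(T_0)=\Phi X(0)+O(\varepsilon^2).$$
Here $\Phi(t)$ is the fundamental matrix of the linear equation driven by $\bar H$, and $\Phi=\Phi(T_0)$. By the choice of $c_*$ and $\varepsilon$, we have $t_0\le\delta T_0$.

By (L), $\Phi$ maps $\Phi(t_0)^{-1}\xi$ to a vector with $\kappa=O(\delta)$, and stretches it by at least $e^{\beta T_0(1-C\delta)}$. Also $\sigma_1(\Phi)\sigma_2(\Phi)\le e^{\beta T_0(1+C\delta)}$. So $\sigma_2(\Phi)$ is at most $e^{-\beta T_0/2}=\varepsilon^{\beta c_0/2}$ times this stretch. The leading unit singular vectors $\psi,\psi'$ of $\Phi$ therefore satisfy
$$\Phi=\sigma_1(\Phi)\big(\psi\psi'^\top+O(\varepsilon^{\beta c_0/2})\big),\qquad \kappa(\psi)=O(\delta).$$

Let $J=\operatorname{diag}(I_d,-I_k)$. Every matrix of the form $\widehat H$ anticommutes with $J$, so $\Phi^\top J\Phi=\Phi J\Phi^\top=J$. Thus
$$\psi'^\top J\psi'=\sigma_1(\Phi)^2\,\psi^\top J\psi=\sigma_1(\Phi)^4\,\psi'^\top J\psi',$$
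and so $\psi'^\top J\psi'=0$. The last $k$ coordinates of $\psi'$ have squared norm $1/2$. Consequently $\psi'^\top X(0)$ has law $\mathcal N(0,\varepsilon^2I_r/2)$.

With probability $1-O(1/\Lambda)$, both $\|A_0\|\le\Lambda$ and $|\psi'^\top X(0)|\ge\varepsilon/\Lambda$ hold. We work on this event from now on. It gives
$$\kappa(X(T_0))=O(\delta),\qquad |\xi^\top X(T_0)|\ge\varepsilon .$$

**Step 2 - One direction grows.** Let $T_1$ be the first time after $T_0$ at which $|\xi^\top X|=\sqrt{2\beta}\,\eta_3$. Consider $t\le T_1$, for as long as $\|H-\beta qe_1^\top\|\le\beta\sqrt\delta$.

By (L), $\kappa(X)\le1$ and $|\xi^\top X|$ grows at rate at least $\beta/2$. Hence $\|Z\|\le4\beta\delta$, and
$$\int\|\dot Z\|\le C\beta\int\|X\|^2\le C\beta\delta .$$
Now (4) and (3) give $\zeta=O(\beta\delta)$ and $H=\beta(qe_1^\top+O(\delta))$. This improves the assumed bound, so these estimates hold on all of $[T_0,T_1]$.

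Applying (L) again, we get $\kappa(X(T_1))=O(\delta)$ and $\beta(T_1-T_0)\le2\Lambda$. Comparing the two growth rates in (L) gives
$$\sigma_2(X(T_1))\le2\varepsilon^{3/4}e^{C\delta\Lambda}\le\varepsilon^{1/2}.$$

The flow commutes with orthogonal changes of basis in $\mathbb R^r$. We may therefore write $X=(x,\widetilde X)$, where the first column $x=(b,\alpha)\in\mathbb R^d\times\mathbb R^k$ and the remaining columns satisfy
$$x(T_1)=\sqrt{2\beta}\,\eta_3\big(\xi+O(\delta)\big),\qquad \|\widetilde X(T_1)\|\le\varepsilon^{1/2}.$$
Until Step 7, we consider only times before $\|\widetilde X\|$ first reaches $\varepsilon^{1/4}$. For $r=1$ this is no restriction. At such times, by (1) and Lemma 1(c),
$$v_j=\tilde w_j+\alpha_jb\ \text{ with }\ \tilde w_j=w_j+o(1),\qquad \dot b=\sum_j\alpha_jH_j,\qquad \dot\alpha_j=\langle H_j,b\rangle,\qquad |\alpha|^2-|b|^2=o(1).$$

**Step 3 - The first column is fitted.** Let $\dot s=\beta s(1-s^2)$ with $s(T_1)=\eta_3$, and define $T_2$ by $s(T_2)=1-\eta_2$. The vector $x^\circ=\sqrt{2\beta}\,s\,\xi$ solves the linear equation driven by $\beta(1-s^2)qe_1^\top$. Put
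$$N=\frac{|x-x^\circ|}{\sqrt\beta\,s},\qquad \Xi=\frac{|\zeta|}\beta .$$
While $N\le1/2$, we have $Z=\beta s^2(qe_1^\top+O(N))+o(1)$. For each $j$, the $j$-th column of $qe_1^\top$ is orthogonal to $\bar u_j$. So (3) gives
$$H=\beta\big((1-s^2)qe_1^\top+O(\delta+s^2N+\Xi)\big),$$
and then
$$\dot Z=HA^\top A+BB^\top H=\beta^2s^2\big(2(1-s^2)qe_1^\top+O(\delta+N+\Xi)\big).$$
Subtracting the equations for $x$ and $x^\circ$, and using (4), we obtain
$$\dot N\le C\beta(\delta+s^2N+\Xi),\qquad \dot\Xi\le C\beta s^2(\delta+N+\Xi).$$

Since $s\le1$ is increasing, $G=N+(\delta+\Xi)/s$ satisfies $\dot G\le C\beta sG$. We have $G(T_1)=O(\eta_3)$ and $\int_{T_1}^{T_2}\beta s\,dt\le\log(2/\eta_2)$. By the choice of $\eta_3$, it follows that $G\le\eta_2$ on $[T_1,T_2]$.

At time $T_2$, both $H$ and $\zeta$ are therefore $O(\beta\eta_2)$, and $Z=\beta(qe_1^\top+O(\eta_2))$. Since $q\perp w_1$ and the loss decreases,
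$$\rho_1(T_2)=|w_1|+O(\beta\eta_2),\qquad R=O(\beta\eta_2)\ \text{ for all }t\ge T_2. \tag{5}$$

**The geometry after $T_2$.** By (5), $W_1$ never vanishes, so $\gamma_1$ stays positive. Put
$$u_*=W_1^{(h)}/|W_1^{(h)}|,\qquad z(\rho)=\rho u_*-w_1\in\Pi .$$
Then $z(|w_1|)=\beta q+O(\beta^2)$, and $|z(\rho)|\ge\operatorname{dist}(w_1,\mathbb Ru_*)\ge c\beta$ for all $\rho$. As long as $\rho_1\le2|w_1|$, the identity $u_1=W_1/|W_1|$ gives
$$\alpha_1b=z(\rho_1)+O(\|R\|)+o(1). \tag{6}$$

The line $\mathbb Rb$ is thus within angle $O(\eta_2)$ of $\Pi$. It makes an angle at least $c$ with every $w_j$, $j\ge2$. For such $j$, compare coefficients in
$$\gamma_j\tilde w_j+\gamma_j\alpha_jb=W_j=\tilde w_j+O(\beta\eta_2).$$
This gives $\gamma_j=1+O(\beta\eta_2)$ and $\alpha_jb=O(\beta\eta_2)$. Together with (6) and $|\alpha|^2-|b|^2=o(1)$, we get
$$|\alpha_j|\le C\eta_2|\alpha_1|\ \ (j\ge2),\qquad c\beta\le\alpha_1^2,\,|b|^2\le C. \tag{7}$$

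For $j\ge2$, split $R_j=R_j^\parallel+R_j^\perp$ into parts inside and orthogonal to the plane $\operatorname{span}(u_j,b)=\operatorname{span}(\tilde w_j,b)$. We have $\langle R_j,u_j\rangle=\dot m_j/\pi_j$ and $\langle R_j,b\rangle=\dot\alpha_j/\gamma_j+\dot m_j\langle u_j,b\rangle$. The column $W_j$ lies in the plane, so $R_j^\perp$ is the orthogonal part of $W_j^*$. Therefore
$$|R_j^\parallel|\le C\big(1+\tau+\beta^{-1/2}\big)|\dot\theta|,\qquad |R_2^\perp|=\beta\lambda D(b)+o(1),\qquad R_j^\perp=o(1)\ \ (j\ge3). \tag{8}$$

**Step 4 - The loss falls below a barrier.** Let $T_3$ be the first time $t\ge T_2$ at which $\|R\|_F\le\beta\lambda\vartheta$. Put $\mu=\min\{\sqrt\beta,\ 1/(1+\tau(T_2))\}$. Consider $t<T_3$, for as long as
$$\big|\rho_1-|w_1|\big|\le\beta\eta_1,\qquad |\tau-\tau(T_2)|\le\frac1{2\mu}. \tag{9}$$

By (6), $\alpha_1b=\beta(q+O(\eta_1))$. Hence $\gamma_1=1+O(\beta)$, and $D(b)\le\vartheta':=(D(q)+\vartheta)/2$. From $\alpha_1H_1=\dot b-\sum_{j\ge2}\alpha_jH_j$, from $R_1=H_1/\gamma_1+\dot m_1u_1$ and from (7),
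$$|R_1|\le C|\dot\theta|/\mu+C\eta_2\|R\|_F .$$
Combining this with (8),
$$\|R\|_F\le\beta\lambda\vartheta'+o(1)+C\eta_2\|R\|_F+C|\dot\theta|/\mu .$$
Since $\|R\|_F>\beta\lambda\vartheta$ and $\vartheta'<\vartheta$, we get $|\dot\theta|\ge c\mu\|R\|_F$. By Lemma 1(a),
$$-\frac d{dt}\|R\|_F\ge c\mu|\dot\theta|\ge c\mu^2\|R\|_F .$$
So the path travelled since $T_2$ has length $O(\beta\eta_2/\mu)$. This improves the second bound in (9). For the first bound there are two cases.

- If $\mu=\sqrt\beta$, then $X=O(\sqrt\beta)$ changes by $O(\sqrt\beta\,\eta_2)$. So $\rho_1$ changes by $O(\beta\eta_2)$.
- Otherwise $1+\tau(T_2)>\beta^{-1/2}$, and $m_1$ and $\tau$ change by $O(\beta\eta_2\tau(T_2))$. By (9), $\gamma_1=m_1/(\rho_1+\tau)$ changes by $O(\beta\eta_2+\beta^{3/2})=O(\beta\eta_2)$. By (5), so does $\rho_1=|W_1|/\gamma_1$.

As $\eta_2$ is small compared with $\eta_1$, the bounds (9) hold up to $T_3$. Moreover,
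$$T_3-T_2\le C'\big(1+\tau(T_2)\big)^2. \tag{10}$$

**Step 5 - The barrier is never crossed.** The function $\varphi(\rho)=[z(\rho),p]$ is affine. By (2), its slope $[u_*,p]$ is at least $c$, and $\varphi(|w_1|)=\beta[q,p]+O(\beta^2)\le-c\beta$. Its zero $\rho_\dagger$ therefore satisfies $c\beta\le\rho_\dagger-|w_1|\le C\beta$. By (9) and the choice of $\eta_1$, we have $\rho_1(T_3)<\rho_\dagger$.

After $T_3$ we have $\|R\|_F\le\beta\lambda\vartheta$. By (6), the line $\mathbb Rb$ is then within angle $O(\lambda)$ of $z(\rho_1)$. So (8) gives
$$|R_2|\ge\beta\lambda\big(D(z(\rho_1))-O(\lambda)\big). \tag{11}$$
Since $D(z(\rho_\dagger))=|Pp|>\vartheta$, the norm $\rho_1$ never reaches $\rho_\dagger$.

For $\rho\in[0,\rho_\dagger]$, the vector $z(\rho)$ is not parallel to $p$. Indeed, suppose $z(\rho)=ap$. Then $a=\langle z(\rho),q\rangle=\rho\langle u_*,q\rangle\ge0$, while $a[p,p]=\varphi(\rho)\le0$. This forces $z(\rho)=0$, which is false.

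Thus $D(z(\rho))$ has a positive minimum on $[0,\rho_\dagger]$, and this minimum does not depend on $\lambda$. By (11), the loss stays above a constant $\ell>0$.

**Step 6 - The flow cannot come to rest.** For $\rho\in[0,\rho_\dagger]$, let $P_\rho$ be the orthogonal projection onto $\operatorname{span}(w_2,z(\rho))^\perp$. Its restriction to $\Pi$ has rank one, with kernel $\mathbb Rz(\rho)$. This kernel contains neither $p$ nor $u_*$. Hence
$$|\langle P_\rho p,u_*\rangle|=|P_\rho p|\,|P_\rho u_*|$$
has a positive minimum on $[0,\rho_\dagger]$, again independent of $\lambda$.

After $T_3$ we have $R_2^\perp=\beta\lambda(P_{\rho_1}p+O(\lambda))$ and $u_1=u_*+O(\lambda)$. So $|\langle R_2^\perp,u_1\rangle|\ge c'$. Also
$$|\gamma_2\alpha_2Pb|=|PW_2|+o(1)\ge\beta\lambda\big(|Pp|-\vartheta\big)-o(1),$$
so $|\gamma_2\alpha_2|\ge c'$. Using (8) and $H_j=\gamma_j(R_j-\dot m_ju_j)$, we get
$$\Big|\sum_{j\ge2}\alpha_j\langle H_j,u_1\rangle\Big|\ge c'-C'(1+\tau)|\dot\theta| .$$
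The sum equals $\langle\dot b,u_1\rangle-\alpha_1\langle H_1,u_1\rangle$, and
$$\langle H_1,u_1\rangle=\gamma_1(1-\pi_1)\zeta_1=\tau\gamma_1^2\dot m_1/|W_1| .$$
Therefore, after $T_3$,
$$(1+\tau)|\dot\theta|+\tau\gamma_1^2|\dot m_1|\ge c'. \tag{12}$$

*DoRA or a trained offset.* For DoRA, the second term in (12) vanishes. For $\chi>0$, equation (1) gives
$$\tau\gamma_1\dot m_1=-\tau\dot\tau/\chi-\tau\sum_{j\ge2}\gamma_j\dot m_j .$$
The second term is then at most $C\gamma_1\tau|\dot\theta|\le Cm_1|\dot\theta|$. In both cases, by Lemma 1(d),
$$|\dot\theta|^2\ge\frac{c'}{(1+\tau_0)^2+\sqrt t}. \tag{13}$$
The right side is not integrable at infinity, while $\int|\dot\theta|^2\le C$. For $r=1$ this proves $T^*<\infty$.

*A frozen offset $\tau_0>0$ with $r=1$.* Here $T^*=\infty$ by Lemma 1(b). Fix $M>0$. Whenever $\gamma_1\le2M$, inequality (12) bounds $|\dot\theta|$ below. Since $\int|\dot\theta|^2<\infty$, both the total time and the total path length in $\{\gamma_1\le2M\}$ are finite.

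On this part of the path, $|\dot\gamma_1|$ is at most a constant times $|\dot\theta|$. So $\gamma_1$ crosses $[M,2M]$ only finitely often, and eventually stays above $M$. Thus $\gamma_1\to\infty$. It follows that $\rho_1=|W_1|/\gamma_1\to0$ and $m_1\ge\gamma_1\tau_0\to\infty$.

**Step 7 - The spare directions stay small.** It remains to treat $r\ge2$ in Theorem 1(i), where $\tau_0\le c_*\sqrt\Lambda$. We have $T_2\le C'\Lambda$. For $t\le T_2+2\Lambda$ and small $\varepsilon$,
$$(1+\tau_0)^2+\sqrt t\le3c_*^2\Lambda .$$
By (10) and Lemma 1(d), Step 4 lasts at most $C'c_*^2\Lambda$. By (13) and Lemma 1(a), the same bound holds for the period after $T_3$. Both durations are less than $\Lambda$ when $c_*$ is small.

On $[T_1,T_2]$ we have $\int\|H\|\le C'$. After $T_2$, the columns $H_j$ with $j\ge2$ are bounded. By (7) and the equation for $\dot b$, we also have $|H_1|\le C'(1+|\dot b|)$. Lemma 1(a) now gives
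$$\int_{T_1}^t\|H\|\le C'+C'c_*^2\Lambda .$$
Since $\dot{\widetilde X}=\widehat H\widetilde X$, we obtain
$$\|\widetilde X\|\le C'\varepsilon^{1/2-C'c_*^2}\le\varepsilon^{1/3}.$$
So $\|\widetilde X\|$ never reaches $\varepsilon^{1/4}$. All the estimates above hold up to $T^*$, and $T^*<\infty$.

**Step 8 - The curvature diverges.** The norms $\rho_j$ with $j\ge2$ stay bounded below. When the flow collapses, Lemma 1(b) therefore gives $\rho_1\to0$. So $\gamma_1\to\infty$ in both (i) and (ii).

Move $b$ along a unit vector orthogonal to $v_1$. The second derivative of the loss of column 1 in this direction is
$$\alpha_1^2\Big(\gamma_1^2+\frac{\gamma_1\zeta_1}{\rho_1+\tau}\Big)\ge\alpha_1^2\gamma_1^2\Big(1-\frac{|\zeta_1|}{|W_1|}\Big)\ge c'\gamma_1^2 .$$
The other columns contribute a bounded amount. Hence the largest eigenvalue of the Hessian tends to infinity. $\square$

### B.2 Proof of Theorem 2

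Put $\Delta=W^*-W_0$. We may assume $\Delta\ne0$. Let $\Delta=U\Sigma V^\top$ be a compact singular value decomposition, of rank $s\le r$, and put $\sigma=\sigma_s(\Delta)$. Choose $M$ so that
$$\|A_0\|\le M,\qquad \sigma_s(A_0V)\ge1/M \tag{14}$$
holds with probability at least $1-\eta$. We work on this event. Constants in this proof depend on $W_0,\Delta,r,\chi,M$.

**Lemma 2** (Wind [14]). *There are $c,C>0$, depending only on $\Delta$ and $M$, with the following property. Assume (14), let $\varepsilon\le c$, and put $T=(5/\sigma)\log(\sigma/\|\varepsilon A_0\|^2)$. Let $E$ be continuous on $[0,T]$ with $\sup\|E\|\le c$. Then the solution of*
$$\dot B=(\Delta-BA+E)A^\top,\qquad \dot A=B^\top(\Delta-BA+E),\qquad B(0)=0,\quad A(0)=\varepsilon A_0$$
*satisfies $\|\Delta-B(T)A(T)\|\le C(\varepsilon+\sup\|E\|)$.*

This is the main theorem of [14, Section 4], with $\beta=\nu=\eta=0$, $\gamma=1$ and $\theta=1/2$ in the notation of that paper. It is stated there for piecewise smooth $E$. The continuous case follows by uniform approximation.

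**Step 1 - The flow follows LoRA until time $T$.** Suppose that
$$|m_j-\tau_0|\le\delta\tau_0\ \text{ for all }j,\qquad |\tau-\tau_0|\le\delta\tau_0, \tag{15}$$
where $1/\tau_0\le\delta\le1/10$. The matrix $W$ is bounded because the loss decreases. Since $|W_j|=m_j\pi_j$, we get $\pi_j\le C/\tau_0$. Thus
$$\gamma_j=(1-\pi_j)\,m_j/\tau=1+O(\delta),$$
and $\gamma_j\in[1/2,2]$ when $C_*$ is large. It follows that $Z$ is bounded and $H=\Delta-Z+O(\delta)$. Lemma 1(c) gives $\|B\|^2\le\|Z\|$ and $\|A\|^2\le\|B\|^2+\varepsilon^2M^2$, so $A$ and $B$ are bounded too.

Since $T\le C\Lambda$, Lemma 1(a) gives $|\theta(t)-\theta(0)|\le C\sqrt\Lambda$ for $t\le T$. So the flow exists on $[0,T]$, and (15) holds there with $\delta=C/C_*\le1/40$. By Lemma 2,
$$\mathcal L(T)\le C(\varepsilon+1/C_*)^2 .$$

**Step 2 - Convergence.** Consider the polynomial
$$F(\gamma,B,A)=\tfrac12\big\|(W_0+BA)\operatorname{diag}(\gamma)-W^*\big\|_F^2 ,$$
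which does not involve $\tau$. While (15) holds with $\delta=1/10$, the point $(\gamma,B,A)$ stays in a compact set independent of $\tau_0$ and $\varepsilon$. By the Łojasiewicz gradient inequality [19], there are $\omega\in(0,1)$ and $c,\ell_0>0$ such that $|\nabla F|\ge cF^\omega$ at every point of this set with $F\le\ell_0$.

We have $\partial F/\partial\gamma_j=-(\rho_j+\tau)\dot m_j$ and $\gamma_jR_j=H_j+\gamma_j\dot m_ju_j$. Hence $|\nabla F|\le C\tau_0|\dot\theta|$. For large $C_*$ and small $\varepsilon$ we have $\mathcal L(T)\le\ell_0$. After time $T$, while the loss is positive, Lemma 1(a) then gives
$$-\frac d{dt}\mathcal L^{1-\omega}\ge\frac{c|\dot\theta|}{\tau_0},\qquad -\dot{\mathcal L}\ge\frac{c\,\mathcal L^{2\omega}}{\tau_0^2}.$$

By the first inequality, the remaining path has length at most $C\tau_0\mathcal L(T)^{1-\omega}\le\tau_0/20$. So (15) holds with $\delta=1/10$ for all time, and $\theta(t)$ converges. By the second inequality, $\mathcal L\to0$. $\square$

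### B.3 Proof of Theorem 3(b)

Apply the construction of Appendix B.1, with $h=0$ and offset learning rate $r\chi$, to any $3\times2$ matrix satisfying (A). We first check that we can arrange
$$\sqrt{r+1}\,\vartheta<|Pp| .$$
Let $q_0\in\operatorname{span}(w_1,w_2)$ be the unit vector orthogonal to $w_1$ with $[q_0,w_1]<0$. Fix $K$ with $[q_0,q_0+Kw_1]<0$. As $q\to q_0$, the vectors $Pq$ and $Pp$ have nonzero parallel limits. So $D(q)/|Pp|\to0$, and a suitable $q$ and $\vartheta$ exist.

Let $W_0$ and $W^*$ be block diagonal, with $r$ copies of this pre-trained matrix and of $W^{(0)}$. Then $W^*\in\mathcal W_r$.

Let $a^\top$ be an initial value of the $1\times2$ factor for which Steps 1–5 of Appendix B.1 apply. Start the large problem at $A(0)=I_r\otimes a^\top$. By uniqueness, its flow consists of $r$ identical copies of the small flow. At time $T_3$, therefore,
$$\|R\|_F<\sqrt{r+1}\,\beta\lambda\vartheta,$$
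and the first column of each block $i$ has positive gain and norm $\rho^{(i)}<\rho_\dagger$. These conditions are open. By continuous dependence they hold for a neighborhood of this $A(0)$. That neighborhood has positive probability for every $\varepsilon>0$.

Consider any such solution after $T_3$, while all $\rho^{(i)}\le\rho_\dagger$. As in (6), the column of $Z$ at the first position of block $i$ equals $z(\rho^{(i)})+O(\beta\lambda)$, with $z(\rho^{(i)})$ placed in block $i$. The $r$ vectors $z(\rho^{(i)})$ are mutually orthogonal and have norm at least $c\beta$. So these $r$ columns of $Z$ are independent, and they span its range.

The second column of $W$ in block $i$ lies in the sum of this range and the line through its pre-trained column. Its residual is therefore at least
$$\beta\lambda\big(D(z(\rho^{(i)}))-O(\lambda)\big).$$
As in Step 5, no $\rho^{(i)}$ can reach $\rho_\dagger$, and the loss stays above a positive constant. $\square$

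### B.4 Proof of Theorem 4

**Step 1 - Coordinates near infinite gain.** Fix $S$. For $s\in\mathbb R^S$ and vectors $W_S=(W_i)_{i\in S}$, define
$$\Psi(s,W_S)=\sum_{j\notin S}\operatorname{dist}^2\Big(W_j^*,\ \operatorname{span}\big(\{w_j\}\cup\{w_i-s_iW_i:i\in S\}\big)\Big).$$
By the independence assumption, $\Psi$ is smooth near $(0,W_S^*)$. Also $\Psi(0,W_S)=2\mathcal L_S$ for every $W_S$.

For $j\notin S$, write $p=\sum_{i\in S}c_{ij}w_i+c_jw_j+p_j^\perp$, with $p_j^\perp$ orthogonal to these $r+1$ columns. At $s=0$, the least-squares fit of $W_j^*$ has residual $y_jp_j^\perp$ and coefficient $y_jc_{ij}$ on $w_i$. Therefore
$$g_i:=\frac{\partial\Psi}{\partial s_i}(0,W_S^*)=2\sum_{j\notin S}y_j^2c_{ij}\langle p_j^\perp,W_i^*\rangle=2y_i\sum_{j\notin S}y_j^2c_{ij}|p_j^\perp|^2 .$$
Since $k\ge r+1$ and $d\ge r+2$, both $g_i$ and $\mathcal L_S$ are nonzero polynomials in $(p,y)$. For almost every $(p,y)$, none of them vanishes, for any $S$ and $i$.

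**Step 2 - The valley.** For small $\delta>0$, let $\Omega_S^0\subset\mathcal P_r$ be the open set on which, for all $i\in S$,
$$\operatorname{sign}(g_i)\,\gamma_i>1/\delta,\qquad |W_i-W_i^*|<\delta .$$
On its closure put $s_i=1/\gamma_i$. The $r$ columns $z_i=s_iW_i-w_i$ are independent, so they span the range of $Z$. For $j\notin S$, the column $W_j$ therefore lies in the span appearing in $\Psi$.

For small $\delta$, the derivative $\partial\Psi/\partial s_i$ has the sign of $g_i$ and at least half its size, whenever all $|s_i|\le\delta$ and $|W_i-W_i^*|\le\delta$. Hence
$$2\mathcal L\ge\Psi(s,W_S)+\sum_{i\in S}|W_i-W_i^*|^2\ge2\mathcal L_S+\sum_{i\in S}\Big(\tfrac12|g_i||s_i|+|W_i-W_i^*|^2\Big). \tag{16}$$

At a boundary point of $\Omega_S^0$ in $\mathcal P_r$, some $i$ has $|s_i|=\delta$ or $|W_i-W_i^*|=\delta$. The value $s_i=0$ does not occur, since gains are finite. By (16), $\mathcal L\ge\mathcal L_S+c$ on the boundary, for some $c>0$. So no continuous path of non-increasing loss leaves
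$$\Omega_S=\Omega_S^0\cap\{\mathcal L<\mathcal L_S+c\}.$$

**Step 3 - The infimum.** Take $W_S=W_S^*$ and a small $s$ with the prescribed signs. For $j\notin S$, the vectors $\gamma(w_j+z)$ with $\gamma\ne0$ and $z\in\operatorname{span}\{z_i:i\in S\}$ are dense in the span appearing in $\Psi$. So the loss can be brought arbitrarily close to $\Psi(s,W_S^*)/2$, which tends to $\mathcal L_S$ as $s\to0$.

Thus $\Omega_S$ is nonempty and the infimum on it is $\mathcal L_S$, while the global minimum is zero. By (16), any sequence approaching this infimum has $s\to0$. Hence $|\gamma_i|\to\infty$ and $v_i=s_iW_i\to0$.

Finally, suppose that a point lies in $\Omega_S\cap\Omega_{S'}$ with $S\ne S'$. Then $Z$ has $r+1$ columns close to the independent vectors $-w_i$. For small $\delta$ this contradicts $\operatorname{rank}Z\le r$. $\square$

**Remarks.** The valleys are not an artifact of allowing negative magnitudes. Suppose that $W_0$ has orthonormal columns and $\|py^\top\|<1$. Then $g_i$ has the sign of $y_i\langle p,w_i\rangle$, and the optimal gains outside $S$ tend to $1+y_j\langle p,w_j\rangle>0$. So $\Omega_S$ contains points with all magnitudes positive whenever $y_i\langle p,w_i\rangle>0$ for all $i\in S$.

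The equality $\mathcal W_r=\mathbb R^{d\times k}$ is clear for $r\ge k$. For $r=d-1$, given $W$, choose a hyperplane containing no $w_j$ and no nonzero $W_j$. Each $W_j$ can then be written as $\gamma_j(w_j+z_j)$ with $z_j$ in this hyperplane.
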